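# The Minimax Regret Uncapacitated Lot Sizing Model is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Romero Morales state that the Minimax Regret Uncapacitated Lot Sizing (MRULS) model with interval data can be solved in $O(n^6)$ time, and faster under a single type of uncertainty. We do not give a simpler proof of this theorem, because it is false unless P = NP. A short reduction from Partition shows that the model is NP-hard in the ordinary sense, even if only the demands, or only the setup costs, are uncertain. A three-period instance shows, with no complexity assumption, that their recursion can return a wrong value. We also prove that $O(n^2)$ time suffices to evaluate the maximum regret of a given plan, and to find a plan within a factor 4 of the optimum, or a factor 2 under a single type of uncertainty.

*Keywords:* minimax regret, lot sizing, interval uncertainty, computational complexity

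## 1. Introduction

An instance of the Uncapacitated Lot Sizing (ULS) model has $n$ periods and no initial stock. Period $i$ has a demand $d_i>0$, a setup cost $f_i$, a unit production cost $p_i$, and a cost $h_i$ for each unit carried to the next period. All demands must be met on time at least total cost. Wagner and Whitin [1] showed that some optimal plan serves each demand from the most recent setup, and that such a plan can be found in $O(n^2)$ time.

In the MRULS model, $\mathbf f$, $\mathbf p$ and $\mathbf d$ are only known to lie in intervals. The setups are fixed in advance so as to minimize the largest possible excess over the cost that is optimal in hindsight. The main theorem of Li and Romero Morales [2] is that this model can be solved in $O(n^6)$ time. They also state bounds of $O(n^5)$ when only $\mathbf d$ is uncertain and $O(n^4)$ when only $(\mathbf f,\mathbf p)$ is uncertain. They attribute an earlier $O(n^7)$ bound for demand uncertainty to Zhang [3].

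This note set out to simplify the proof in [2], but **none of these bounds can hold unless P = NP** (Theorem 4.2). We have not examined the argument in [3], and our conclusion concerns the model as formulated in [2]. Section 2 proves the positive results that we can offer instead. Section 3 locates the error in [2]. Section 4 contains the hardness proof, which uses only the definitions of Section 2.

Our reduction borrows its outline from the hardness proof of Kasperski and Zieliński [4] for minimax regret shortest paths in series-parallel graphs, where a chain of two-way choices competes with one alternative route. The same pattern appears in [5, Theorem 1]. Those results do not apply directly, since the arcs of the lot sizing network cannot be deleted or priced independently. What we add is a lot sizing instance in which switching between the two routes is expensive, and a way to encode the choices by demands alone.

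## 2. Formulation and general results

A *scenario* $\mathbf u=(\mathbf f,\mathbf p,\mathbf d)$ is a point of the box $\mathcal U$ given by $f_i\in[\underline f_i,\overline f_i]$, $p_i\in[\underline p_i,\overline p_i]$ and $d_i\in[\underline d_i,\overline d_i]$, where $\underline d_i>0$. A *plan* is a vector $\mathbf y\in\{0,1\}^n$ of setups with $y_1=1$. Let $m_i$ be the last setup of $\mathbf y$ in periods $1,\dots,i$, and define $\hat m_i$ likewise for a plan $\hat{\mathbf y}$. Put $\alpha_{ki}=p_k+h_k+\dots+h_{i-1}$, and write $\underline\alpha_{ki}$ and $\overline\alpha_{ki}$ for its values at $\underline p_k$ and $\overline p_k$. Define

$$
C(\mathbf y,\mathbf u)=\sum_{i=1}^n (f_iy_i+\alpha_{m_i,i}\,d_i),\qquad
\rho(\mathbf y,\hat{\mathbf y})=\max_{\mathbf u\in\mathcal U}\,[C(\mathbf y,\mathbf u)-C(\hat{\mathbf y},\mathbf u)].
$$

The maximum regret of $\mathbf y$ is $R(\mathbf y)=\max_{\hat{\mathbf y}}\rho(\mathbf y,\hat{\mathbf y})$, and the MRULS model asks for $R^\star=\min_{\mathbf y}R(\mathbf y)$. This is the model in equations (1) and (4) of [2]. Data are encoded in binary, and running times count arithmetic operations on numbers of polynomial length.

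The first lemma combines the extreme-scenario observations of [2, 3] into one formula. For $k,j\le i$, let $w_i(k,j)=0$ if $k=j$, and otherwise let

$$
w_i(k,j)=[k=i]\,\overline f_i-[j=i]\,\underline f_i+\max_{d\in\{\underline d_i,\overline d_i\}}(\overline\alpha_{ki}-\underline\alpha_{ji})\,d ,
$$

where $[\cdot]$ is 1 if the condition holds and 0 if not.

**Lemma 2.1.** *For any two plans, $\rho(\mathbf y,\hat{\mathbf y})=\sum_{i=1}^n w_i(m_i,\hat m_i)$.*

*Proof.* Only the periods in $D=\{i:m_i\ne\hat m_i\}$ contribute to $C(\mathbf y,\mathbf u)-C(\hat{\mathbf y},\mathbf u)$. Period $i\in D$ contributes at most $w_i(m_i,\hat m_i)$. It attains this bound when $p_{m_i}$ is at its upper bound, $p_{\hat m_i}$ is at its lower bound, and $f_i,d_i$ are chosen suitably.

These requirements could conflict only if $m_i=\hat m_{i'}=k$ for some $i,i'\in D$. But then both plans serve period $\min\{i,i'\}$ from $k$, so that period is not in $D$, a contradiction. □

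**Proposition 2.2.** *For a given plan $\mathbf y$, the value $R(\mathbf y)$ can be computed in $O(n^2)$ time.*

*Proof.* Let $V_i(j)$ be the maximum of $\sum_{t\le i}w_t(m_t,\hat m_t)$ over the plans $\hat{\mathbf y}$ with $\hat m_i=j$. Then $V_1(1)=0$, and for $i>1$,

$$
V_i(j)=w_i(m_i,j)+V_{i-1}(j)\quad(j<i),\qquad V_i(i)=w_i(m_i,i)+\max_{j<i}V_{i-1}(j).
$$

Given the partial sums of $\mathbf h$, each $i$ takes $O(n)$ time. By Lemma 2.1, $R(\mathbf y)=\max_jV_n(j)$. □

The factor 2 below is the known midpoint bound [6, 7]. The factor 4 comes from applying the same symmetry to costs and demands separately.

**Proposition 2.3.** *Let $\mathbf y^0$ be an optimal ULS plan for the centre $\mathbf u^0$ of $\mathcal U$, which can be found in $O(n^2)$ time. Then $R(\mathbf y^0)\le4R^\star$. If only $\mathbf d$, or only $(\mathbf f,\mathbf p)$, is uncertain, then $R(\mathbf y^0)\le 2R^\star$.*

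*Proof.* Let $R(\mathbf y^\star)=R^\star$ and $g(\mathbf u)=C(\mathbf y^0,\mathbf u)-C(\mathbf y^\star,\mathbf u)$. Then $g(\mathbf u^0)\le0$ and $g\ge-R^\star$ on $\mathcal U$. Write $\mathbf u=(\mathbf c,\mathbf d)$ with $\mathbf c=(\mathbf f,\mathbf p)$, and let primes denote reflection in the centre. Since $g$ is affine in each of $\mathbf c$ and $\mathbf d$ when the other is fixed,

$$
g(\mathbf c,\mathbf d)+g(\mathbf c',\mathbf d)+g(\mathbf c,\mathbf d')+g(\mathbf c',\mathbf d')=4g(\mathbf u^0)\le0 .
$$

Hence $g(\mathbf u)\le3R^\star$. Under a single type of uncertainty, two of the four terms equal $g(\mathbf u)$, and so $g(\mathbf u)\le R^\star$. Finally, the regret of $\mathbf y^0$ under $\mathbf u$ is $g(\mathbf u)$ plus the regret of $\mathbf y^\star$ under $\mathbf u$, which is at most $R^\star$. □

## 3. The dynamic programming algorithm

The algorithm of [2, Section 3.1] describes $\hat{\mathbf y}$ at period $k$ by the state $s=(\hat m_k,\hat l_k)$, where $\hat l_k$ is its first setup at or after $k$. A dummy setup is placed in period $n+1$. Starting from $G(1,(1,1))=0$, the algorithm computes

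$$
G(t+1,s')=\min_{1\le k\le t}\ \max_{s}\ \{G(k,s)+\phi(k,s,t+1,s')\},\tag{1}
$$

where $s$ ranges over the states compatible with $s'$. The final value is $G(n+1,(n+1,n+1))$. The term $\phi$ is the worst regret incurred in periods $k,\dots,t$ when $\mathbf y$ serves them all from $k$. In our notation, it is the maximum of $\sum_{i=k}^t w_i(k,\hat m_i)$ over the plans $\hat{\mathbf y}$ with state $s$ at $k$ and state $s'$ at $t+1$.

The error is that the minimizing $k$ in (1) may depend on $s'$. The planner is thus allowed to adapt its setups to $\hat{\mathbf y}$, whereas the model requires one plan to face every $\hat{\mathbf y}$.

**Proposition 3.1.** *Let $n=3$, $p_i=0$ and $h_i=d_i=1$ for all $i$, with $f_1=0$, $f_2\in[0,3]$ and $f_3\in[1,2]$. Then $R^\star=2$, but recursion (1) returns at most 1.*

*Proof.* The costs of the four plans and the values $\rho(\mathbf y,\hat{\mathbf y})$ are as follows.

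| $\mathbf y$ | cost | $\hat{\mathbf y}=100$ | $110$ | $101$ | $111$ |
|---|---|---|---|---|---|
| $100$ | $3$ | 0 | 2 | 1 | 2 |
| $110$ | $f_2+1$ | 1 | 0 | 2 | 0 |
| $101$ | $f_3+1$ | 0 | 2 | 0 | 1 |
| $111$ | $f_2+f_3$ | 2 | 1 | 2 | 0 |

Every row has maximum 2, so $R^\star=2$. Now take $k=3$ in the last step of (1). There are three possible states $s$ at period 3.

- Case $s=(1,4)$, that is, $\hat{\mathbf y}=100$. Choosing 1 as the previous setup gives $G(3,s)\le0$. Period 3 adds $w_3(3,1)=0$.
- Case $s=(2,4)$, that is, $\hat{\mathbf y}=110$. Choosing 2 as the previous setup gives $G(3,s)\le0$. Period 3 adds $w_3(3,2)=1$.
- Case $s=(3,3)$, that is, $\hat{\mathbf y}\in\{101,111\}$. Choosing 1 as the previous setup gives $G(3,s)\le\max\{0,w_2(1,2)\}=1$. Period 3 adds $w_3(3,3)=0$.

Each total is at most 1. The recursion achieves this by using plan $111$ in the second case and plan $101$ in the other two. □

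## 4. Single type uncertainty

We now show that no other polynomial algorithm can replace (1), unless P = NP. We reduce from the NP-complete Partition problem [8]: given positive integers $a_1,\dots,a_r$ with sum $2b$, decide whether some $S\subseteq\{1,\dots,r\}$ has $a(S):=\sum_{j\in S}a_j=b$.

### 4.1. A deterministic instance

Let $n=3r+2$, $M=64b$ and $\mathbf p=\mathbf 0$. The remaining base data are given below. The zero demands will become positive in Section 4.2.

| period $i$ | $h_i$ | $d_i$ | $f_i$ |
|---|---|---|---|
| $1$ | 2 | $M$ | $0$ |
| $3j$, for $1\le j\le r$ | 0 | $0$ | $2M$ |
| $3j+1$, for $1\le j\le r$ | 2 | $M$ | $2M$ |
| $3j+2$, for $0\le j\le r$ | 1 | $M$ | $5M/2$ if $j\in\{0,r\}$, else $3M$ |

We group the periods into *stages*. Stage 0 is period 1, stage $2j$ is the pair $\{3j,3j+1\}$, and stage $2j+1$ is period $3j+2$. Holding stock within a stage is free. Carrying a unit from stage $q-1$ to stage $q$ costs $\eta_q$, where $\eta_q=2$ for odd $q$ and $\eta_q=1$ for even $q$.

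The following plans are called *regular*:

- $\mathbf y^{\rm odd}$, with setups in period 1 and in every odd stage;
- $\mathbf y^S$, for $S\subseteq\{1,\dots,r\}$, with setups in period 1, in period $3j$ for $j\in S$, and in period $3j+1$ for $j\in\{1,\dots,r\}\setminus S$.

**Lemma 4.1.** *Under the base data, every regular plan costs $K:=(4r+2)M$, and every other plan costs at least $K+M/2$.*

*Proof.* Let $z_q$ be the number of setups in stage $q$. A setup in stage $q\ge1$ costs $M\eta_q+M$, less $M/2$ if $q\in\{1,2r+1\}$. The total setup cost is therefore

$$
M\sum_{q=1}^{2r+1}\eta_qz_q+\frac M2\sum_{q=2}^{2r+1}(z_{q-1}+z_q).
$$

The demand $M$ of stage $q\ge1$ lies in its last period. Its holding cost is 0 if $z_q\ge1$, and $M\eta_q$ if $z_q=0<z_{q-1}$. It is at least $M\eta_q+M$ if $z_{q-1}=z_q=0$, which requires $q\ge2$. So the plan costs at least

$$
M\sum_{q=1}^{2r+1}\eta_q\max\{z_q,1\}+\frac M2\sum_{q=2}^{2r+1}\big(z_{q-1}+z_q+2\,[z_{q-1}=z_q=0]\big),
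$$

with equality for regular plans.

The first sum is at least $3r+2$, again with equality for regular plans. Each of the $2r$ terms of the second sum equals 1 if $z_{q-1}+z_q=1$, and is at least 2 otherwise. The regular plans are exactly those with $z_{q-1}+z_q=1$ for all $q=2,\dots,2r+1$, and the result follows. □

### 4.2. The reduction

For $j=1,\dots,r$, add $\sigma_j$ to $f_{3j}$, $\tau_j$ to $f_{3j+1}$ and $\delta_j$ to $d_{3j}$. Also add $\kappa$ to $f_2$ and $\omega$ to $d_4$. Each row of the next table defines one MRULS instance.

| uncertain data | $\sigma_j$ | $\tau_j$ | $\delta_j$ | $\kappa$ | $\omega$ |
|---|---|---|---|---|---|
| demands | $8a_j$ | $0$ | $[a_j,4a_j]$ | $6b$ | $[0,8b]$ |
| setup costs | $[5a_j,8a_j]$ | $[0,6a_j]$ | $a_j$ | $[6b,14b]$ | $0$ |

In both instances all demands are positive, and the following quantities have exactly the ranges shown:

$$
\begin{aligned}
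\sigma_j-\tau_j-3\delta_j&\in[-4a_j,5a_j], &\qquad \sigma_j-\delta_j&\in[4a_j,7a_j],\\
\tau_j+2\delta_j&\in[2a_j,8a_j], &\qquad \kappa+\omega&\in[6b,14b].
\end{aligned}\tag{2}
$$

One calculation will therefore cover both.

**Theorem 4.2.** *Deciding whether $R^\star$ is at most a given threshold is NP-complete, and finding an optimal MRULS plan is NP-hard. This holds even with nonnegative integer data and $\mathbf p=\mathbf 0$, both when only the demands are uncertain and when only the setup costs are uncertain.*

*Proof.* Membership in NP follows from Proposition 2.2. For hardness, take either instance above, which can be built in polynomial time.

The plan $\mathbf y^{\rm odd}$ serves each $\delta_j$, and also $\omega$, at unit cost 1. The plan $\mathbf y^S$ serves $\omega$ at no cost. It serves $\delta_j$ at no cost if $j\in S$, and from stage $2j-2$ at unit cost 3 otherwise. By Lemma 4.1,

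$$
\begin{aligned}
C(\mathbf y^{\rm odd},\mathbf u)&=K+\kappa+\omega+\sum_{j}\delta_j,\\
C(\mathbf y^S,\mathbf u)&=K+\sum_{j\in S}\sigma_j+\sum_{j\notin S}(\tau_j+3\delta_j).
\end{aligned}\tag{3}
$$

The first cost is at most $K+14b+8b=K+22b$. All the additions are nonnegative, so an irregular plan costs at least $K+M/2=K+32b$ in every scenario. Hence an irregular plan is never optimal in hindsight, and its regret is at least $10b$.

It remains to compare regular plans. The parameters of different indices $j$, and the pair $(\kappa,\omega)$, vary independently. Thus (2) and (3) give

$$
\begin{aligned}
\rho(\mathbf y^{\rm odd},\mathbf y^{\emptyset})&=14b-2\cdot 2b=10b,\\
\rho(\mathbf y^S,\mathbf y^{\rm odd})&=7a(S)+8(2b-a(S))-6b=10b-a(S),\\
\rho(\mathbf y^S,\mathbf y^T)&=5a(S\setminus T)+4a(T\setminus S).
\end{aligned}
$$

The last expression is largest when $T$ is the complement of $S$, where it equals $8b+a(S)$. Consequently,

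$$
R(\mathbf y^S)=\max\{10b-a(S),\,8b+a(S)\}=9b+|a(S)-b|,
$$

and every plan not of the form $\mathbf y^S$ has maximum regret at least $10b$.

So $R^\star\le9b$ if and only if the Partition instance has a solution. In that case every optimal plan is some $\mathbf y^S$ with $a(S)=b$. □

Since $\mathbf p=\mathbf 0$ and $\mathbf h\ge\mathbf 0$ in these instances, the most recent setup is always a cheapest source of supply. The hardness therefore persists if production quantities may be reoptimized, with the setups fixed, once the scenario is known.

## 5. Conclusions

Unless P = NP, the MRULS model has no polynomial time algorithm, whether the uncertainty affects the demands, the production cost function, or both. The three running times stated in [2] therefore cannot be established without proving P = NP, and the recursion given there for the general model already fails with three periods. Evaluating a plan and approximating the optimum within a factor 4 both take $O(n^2)$ time. Our reduction uses large numbers, so it leaves open whether the model admits a pseudo-polynomial algorithm or an approximation scheme.
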